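# Tunable Input-to-State Safety in Vehicle Strings: Sharp Growth Laws for First-Order Followers with Convex Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tunable input-to-state safe controller protects a vehicle by slowing it sharply near the boundary of the safe set. In a platoon, this correction is itself a disturbance to the next vehicle. This paper determines how the corrections accumulate along $N$ velocity-controlled vehicles that start in equilibrium, use the same memoryless feedback of the gap ahead, and experience arbitrary disturbances of size at most $\delta$. With exponential tuning and a smooth, concave, saturated linear range policy, the worst-case commanded speed reduction is $(1+o(1))\,\delta\ln^2N$ for all fixed tuning parameters, and the safety violation grows like $\ln\ln N$. A constant gain with a linear range policy gives order $\sqrt N$ for both. Among all laws whose speed reduction is a nonnegative, convex, nonincreasing function of the gap, the smallest possible worst case is $(2\mathrm e+o(1))\,\delta\ln N$. Piecewise linear barriers approach this constant and keep strings of every length safe.

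## I. Introduction

Safety guarantees for automated vehicles are usually derived for one vehicle at a time. Control barrier functions provide such guarantees for exact models, and input-to-state safety (ISSf) [1] extends them to systems with input disturbances. Alan, Taylor, He, Orosz and Ames [2] reduced the conservatism of ISSf by letting the robustifying gain $1/\epsilon(h)$ depend on the barrier value $h$. They applied the exponential tuning $\epsilon(h)=\epsilon_0\mathrm e^{\lambda h}$ to a truck following another vehicle. The method has since been tested experimentally [3] and adapted to input constraints [4].

When many vehicles follow each other, disturbances may grow along the string [5]. This is unavoidable for sampled double integrators with identical controllers and only relative measurements [6]. Velocity-dependent spacing or additional information allows guarantees that are independent of the string length [7], [8]. Small-gain theorems give sufficient conditions for the safety of interconnections [9], [10]. These results do not determine what a *tuning function* does to a string. A steep tuning holds each gap more tightly, but it also passes a harsher maneuver to the vehicle behind.

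In this paper we ask how the corrections grow with the number of vehicles, and which tuning makes them grow least. We answer both questions, with sharp leading constants, for first-order vehicles with identical convex feedback. Theorem 1 gives the growth $A\delta\ln^2N$ for smooth laws with a curvature index $A\in(0,\infty)$, which equals one for exponential tuning. Theorem 2 shows that the optimum over all convex laws is $2\mathrm e\,\delta\ln N$ to leading order.

The closest earlier work is by Khanin, Khmelev and Sobolevskii [11]. For Hamilton–Jacobi equations with power-law Hamiltonians, they showed that a bounded potential can raise the kinetic energy of a minimizer to order $\ln^2T$ in time $T$, and no further. Their upper and lower constants do not match. Our worst-case disturbance borrows their idea of an accelerating step in the potential. Logarithmic bounds proved level by level also occur in gradient clock synchronization [12], and Lemma 1(i) is a discrete inequality of Aronson–Bénilan type [13]. To our knowledge, the growth laws for strings, their sharp constants and the optimization over feedback laws are new.

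## II. Background and Motivation

This section recalls tunable ISSf and introduces the string model. A linear example provides a baseline.

### A. Tunable Input-to-State Safety

Consider $\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)(\mathbf u+\mathbf d(t))$ with safe set $\{h\ge0\}$. Let $\mathbf k$ satisfy $L_{\mathbf f}h+L_{\mathbf g}h\,\mathbf k\ge-\alpha(h)$ for an extended class $\mathcal K_\infty$ function $\alpha$. The controller of [2] is

$$\mathbf u=\mathbf k(\mathbf x)+\frac{L_{\mathbf g}h(\mathbf x)^\top}{\epsilon(h(\mathbf x))},\tag{1}$$

where $\epsilon$ is positive and nondecreasing. Under the regularity assumptions of [2], it renders $\{h\ge\alpha^{-1}(-\epsilon(h)\delta^2/4)\}$ forward invariant when $\|\mathbf d\|_\infty\le\delta$.

### B. Strings of Vehicles

Let a leader and $N$ followers move according to

$$\dot x_0=v_0+d_0(t),\qquad \dot x_i=u_i+d_i(t),\quad i=1,\dots,N,$$

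with measurable disturbances $|d_i|\le\delta$, where $\delta>0$. The barrier function of vehicle $i$ is $h_i=x_{i-1}-x_i-D_{\rm sf}$, with $D_{\rm sf}$ the safe distance. If the nominal controller is a range policy $V(h_i)$, then (1) becomes

$$u_i=V(h_i)-\frac1{\epsilon(h_i)}\triangleq\bar v-F(h_i).\tag{2}$$

Here $\bar v>v_0$ is the top speed. We call the commanded speed reduction $F(h_i)$ the *effort*. With $b\triangleq\bar v-v_0$ and the convention $F(h_0)\triangleq b$, we have

$$\dot h_i=F(h_i)-F(h_{i-1})+d_{i-1}-d_i.\tag{3}$$

**Definition 1 (Convex law).** A function $F:(h_-,\infty)\to[0,\infty)$, with $h_-\ge-\infty$, is a *convex law* if it is convex and nonincreasing, $\inf F<b$, and $F(h)\to\infty$ as $h\downarrow h_-$.

The string starts at the equilibrium $h_i=h^*$, where $F(h^*)=b$. Since (3) is cooperative, larger initial gaps only lower the efforts. Define

$$P_N\triangleq\sup\{F(h_i(t)):\ 1\le i\le N,\ t\ge0,\ |d_0|,\dots,|d_N|\le\delta\}.$$

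The worst-case barrier value is $F^{-1}(P_N)$.

If $F(h_{i-1})\le p$, then $\dot h_i\ge0$ whenever $F(h_i)\ge p+2\delta$. Treating one vehicle at a time therefore gives $P_N\le b+2\delta N$. In particular, solutions exist for all time and satisfy $h_i>h_-$.

**Example 1.** Take a constant gain $\epsilon\equiv\epsilon_0$ and the unsaturated policy $V(h)=v_0+\alpha_0h$, with $\alpha_0>0$. Let $G(s)=\alpha_0/(s+\alpha_0)$. The transfer function from $d_{N-n}$ to $F(h_N)-b$ is $G$ for $n=0$, $-G^N$ for $n=N$, and $G^{n+1}-G^n$ otherwise. The last has impulse response $-\frac{d}{dt}[\mathrm e^{-\alpha_0t}(\alpha_0t)^n/n!]$. Summing the $L^1$ norms gives

$$P_N=b+2\delta\sum_{n=0}^{N-1}\frac{n^n\mathrm e^{-n}}{n!}\sim\delta\sqrt{8N/\pi}.$$

As $F$ is affine, the safety violation also has order $\sqrt N$.

## III. Main Result

We first develop tools for upper and lower bounds on $P_N$. We then apply them to a given tuning and to the choice of tuning.

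Number the vehicles from the rear and put $y_j=(\bar v+\delta)t-x_{N-j}+jD_{\rm sf}$. Let

$$c=2\delta,\qquad \Phi(z)=F(-z),\qquad z_j=y_{j+1}-y_j,$$

and write $p_j=\Phi(z_j)$ for $j<N$ and $p_N=b$. Then $\Phi$ is convex and nondecreasing, and

$$\dot y_j=p_j+w_j,\qquad w_j=\delta-d_{N-j}\in[0,c].\tag{4}$$

We extend solutions to $t<0$ by the equilibrium motion. Three comparison properties will be used.

- **(M1)** System (4) preserves order in both $y$ and $w$. Adding a common function of time to all $w_j$ adds its integral to all $y_j$.
- **(M2)** If $\Phi(\zeta)\ge b$, then for every $n$ the quantity $\max_{j\ge n}(y_j-j\zeta)$ grows at rate at most $\Phi(\zeta)+\max_jw_j$. Indeed, a maximizing index has $z_j\le\zeta$ or $j=N$.
- **(M3)** If $w\equiv0$, then $\max_jp_j$ does not increase.

### A. Predicting the Motion of the Last Vehicle

Let $U(s,t)$ be the value that $y_0$ would have at time $t+s$ if all $w_j$ were set to zero from time $t$ on. Thus $U_s$ is the predicted effort. By (M1),

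$$0\le U(s,t+\tau)-U(s+\tau,t)\le c\tau\qquad(\tau\ge0).\tag{5}$$

Given a time $t_1$ and a positive, nondecreasing $C^1$ function $a(s)$, define

$$m(s)=\frac{U(s+a(s),t_1-s)-U(s,t_1-s)}{a(s)},\qquad\beta(s)=\frac{a(s)}s.$$

Thus $m(s)$ is the mean effort over $[t_1,t_1+a(s)]$, as predicted $s$ time units in advance. It is locally Lipschitz, by (5) and the boundedness of the efforts.

**Lemma 1.** *Let $F$ be a $C^2$ convex law with $\Phi'>0$ and $(\Phi')^2\le\kappa(\Phi)\Phi''$, where $\kappa(p)=Ap+B$, $A\ge0$ and $B>0$. Let $q_*=|F'(h^*)|$. Then:*

*(i) $sU_{ss}\ge-\kappa(U_s)$.*

*(ii) $U_s\le2b+B$ for $s\ge s_N\triangleq2(A+1)N/q_*$.*

*(iii) For almost every $s>0$,*

$$sm'\ge-\frac c\beta-\frac{sa'}a\,\kappa(m)\,\omega(\beta),\qquad \omega(\beta)\triangleq\frac1\beta\int_1^{1+\beta}\!\!\int_1^{(1+\beta)/u}x^{A-1}\,dx\,du.\tag{6}$$

*Proof.* (i) Let dots denote derivatives in $s$ along the prediction, and let $q_j=\Phi'(z_j)$. For $j<N$ we have $\dot p_j=q_j(p_{j+1}-p_j)$, and hence

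$$\ddot p_j\ge\frac{\dot p_j^2}{\kappa(p_j)}+q_j(\dot p_{j+1}-\dot p_j).$$

The functions $f_j=s\dot p_j+\kappa(p_j)$ therefore satisfy

$$\dot f_j\ge\frac{\dot p_j}{\kappa(p_j)}f_j+q_j(f_{j+1}-f_j).$$

Since $f_N=\kappa(b)>0$ and $f_j(0)>0$, downward induction gives $f_j\ge0$. The case $j=0$ is (i).

(ii) If $p_j>b$, then $q_j\ge q_*$, and $f_j\ge0$ gives $p_j-p_{j+1}\le\kappa(p_j)/(sq_*)$. Let $p=\max_jp_j$. Sum from a maximizing index up to the first index with effort at most $b$. For $s\ge s_N$ this yields

$$p-b\le\frac{N\kappa(p)}{sq_*}\le\frac{p+B}2.$$

(iii) Put $\hat p=U_s(s+a,t_1-s)$. Applying (5) to both terms of $am$ gives $(am)'\ge a'\hat p-c$. Integrating (i) gives, for $0<u\le s+a$,

$$U_s(u,t_1-s)\le\hat p+\kappa(\hat p)\int_1^{(s+a)/u}x^{A-1}dx.$$

Averaging over $u\in[s,s+a]$, we obtain $m-\hat p\le\kappa(\hat p)\omega(\beta)$. This implies $m-\hat p\le\kappa(m)\omega(\beta)$, by monotonicity of $\kappa$ if $\hat p\le m$ and trivially otherwise. Substitution into $am'\ge-c-a'(m-\hat p)$ proves (6). ∎

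The next lemma turns a large instantaneous effort into a large mean effort.

**Lemma 2.** *For any convex law, suppose that some effort reaches $P>b$, first at time $t_0$. Discard the vehicles behind the one concerned, so that it has index $0$. Let $Q$ be a Lipschitz constant of $\Phi$ on $\{\Phi\le P\}$, and put $a_0=1/(2Q)$ and $t_1=t_0-a_0$. If $a(s_0)=a_0$, then*

$$m(s_0)\ge P-2c-c/\beta(s_0).\tag{7}$$

*Proof.* Before $t_0$ all efforts are at most $P$, so $\dot p_0\le Q(P+c-p_0)$. Integrating backward gives $P+c-p_0(t)\le c\,\mathrm e^{Q(t_0-t)}$. Hence $p_0\ge P-c$ on $[t_1,t_0]$, and (5) yields $U(a_0,t_1)-U(0,t_1)\ge(P-2c)a_0$. Now apply (5) to both terms with $\tau=s_0$. ∎

### B. A Disturbance That Compresses the String

For lower bounds we steer the string along a family of converging compression waves. Choose levels $\zeta_0<\dots<\zeta_K$, with $K\ge1$, and efforts $\rho_k=\Phi(\zeta_k)$, where $\rho_0=b$. The wave speeds are

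$$S_k=\frac{\rho_k-\rho_{k-1}}{\zeta_k-\zeta_{k-1}}\quad(1\le k\le K),\qquad S_{K+1}=\infty.$$

**Lemma 3.** *Let $F$ be a convex law, $\eta\in(0,\delta)$ and $\theta\in(0,1]$. For $1\le k\le K$, suppose that $S_{k+1}\ge(1+\theta)S_k$ and that there is an affine function $\Lambda_k\le\Phi$, of slope $\sigma_k\in(0,S_k)$, with*

$$\Phi-\Lambda_k\le c-2\eta\quad\text{at }\zeta_{k-1}\text{ and }\zeta_k.\tag{8}$$

*Put*

$$M=\lceil\rho_K/\eta\rceil,\qquad H=(K+1)(M+1),\qquad\Pi=\prod_{k=1}^K\frac{1-\sigma_k/S_{k+1}}{1-\sigma_k/S_k}.$$

*If $N\ge5H\Pi/\theta$, then $P_N\ge\rho_K$.*

*Proof. Step 1: a reference motion.* Let $T=N/S_1$ and, for $0\le t\le T$, define

$$Y(\xi,t)=\max_{0\le k\le K}\{\zeta_k\xi-\rho_k(T-t)\}.$$

The points $S_k(T-t)$, $1\le k\le K$, divide the $\xi$-axis into *sectors* $0,\dots,K$. Term $k$ is maximal in sector $k$. Set

$$\bar y_j(t)=\frac1M\int_{j-M}^jY(\xi,t)\,d\xi+\eta t+\text{const}.$$

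At $t=0$ all $\xi\le N$ lie in sector $0$, so the constant can be chosen to give $\bar y(0)=y(0)$.

The difference $\bar z_j=\bar y_{j+1}-\bar y_j$ is a weighted average of $Y_\xi$ over $I_j=[j-M,j+1]$. Let $\bar\rho_j$ be the same average of $Y_t=\Phi(Y_\xi)$. Since $Y_t$ is nondecreasing in $\xi$ and takes values in $[b,\rho_K]$,

$$0\le\bar\rho_j-\frac1M\int_{j-M}^jY_t\,d\xi\le\frac{\rho_K}M\le\eta.$$

Together with Jensen's inequality, this gives

$$b\le\Phi(\bar z_j)\le\bar\rho_j\le\dot{\bar y}_j\le\bar\rho_j+\eta.\tag{9}$$

If $I_j$ lies in the union of sectors $k-1$ and $k$, then (8) also gives

$$\dot{\bar y}_j\le\Lambda_k(\bar z_j)+c-\eta.\tag{10}$$

*Step 2: the disturbance.* Let $g_j=\bar y_j-y_j$, so that $z_j=\bar z_j+g_j-g_{j+1}$. Fix $g_*>0$ and apply

$$w_j=c\min\{1,\ g_j^+/g_*\}.$$

This produces continuous admissible disturbances. If $g_j\le0\le g_{j+1}$, then $\dot g_j\ge0$ by (9). The same holds for $j=N$ whenever $g_N\le0$. Downward induction shows that $g_j\ge0$ for all $j$.

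*Step 3: a receding front.* Define $\gamma(t)$ by $\gamma(0)=N$ and $\dot\gamma=-\sigma_k$ while $\gamma$ is in sector $k\ge1$. Call this period *stage $k$*.

During stage $k$, the quantity $\gamma-\sigma_k(T-t)$ is a positive constant. Hence $\gamma/(T-t)$ increases from $S_k$ to $S_{k+1}$, and the stage multiplies $\gamma$ by $(1-\sigma_k/S_k)/(1-\sigma_k/S_{k+1})$. Stage $K$ ends at time $T$, and

$$\gamma(t)\ge\gamma(T)=N/\Pi\ge5H/\theta.$$

Let $n=\lceil3H/\theta\rceil$. The separation of the wave speeds has two consequences.

- (a) For $j\ge n$, the interval $I_j$ lies in two adjacent sectors. Otherwise it would contain a whole sector, of length at least $\theta(n-M)>M+1$.
- (b) During stage $k$, the interval $[\gamma-H,\gamma]$ lies in sectors $k-1$ and $k$. Indeed, sector $k-1$ begins at or below $\gamma/(1+\theta)\le\gamma-H$.

*Step 4: tracking behind the front.* We claim that, at the end of stage $k$,

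$$g_j\le g_*\quad\text{for } n\le j\le\gamma-k(M+1).\tag{11}$$

For $k=0$, meaning $t=0$, this is clear. Assume it for $k-1$, and let $J=\lfloor\gamma-(k-1)(M+1)\rfloor$, evaluated at the start of stage $k$. During stage $k$, put

$$\chi_j=j-\gamma+k(M+1),\qquad E_j=g_*+\frac\eta{\sigma_k}(\chi_j^+)^2.$$

Then $\dot E_j=2\eta\chi_j^+$ and $\chi_J\ge M$. We prove $g_j\le E_j$ for $n\le j\le J$ by downward induction on $j$. The inequality holds at the start of the stage, so it suffices to show that $g_j>E_j$ implies $\dot g_j\le\dot E_j$. In that situation $w_j=c$, and there are three cases.

1. If $\chi_j\ge M$, then $\dot g_j\le\rho_K+\eta-c\le\eta M\le\dot E_j$. This covers $j=J$.
2. If $-1<\chi_j<M$, then $I_j\subset[\gamma-H,\gamma]$. By (b), (10), $\Phi\ge\Lambda_k$ and $g_{j+1}\le E_{j+1}$,
$$\dot g_j\le-\eta+\sigma_k(g_{j+1}-g_j)\le-\eta+\sigma_k(E_{j+1}-E_j)\le2\eta\chi_j^+.$$
3. If $\chi_j\le-1$, then $g_{j+1}\le g_*<g_j$, so $z_j\ge\bar z_j$. By (a) and (10), $\dot y_j\ge\Phi(\bar z_j)+c\ge\dot{\bar y}_j$, so $\dot g_j\le0$.

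This proves (11).

At $t=T$ we have $n+1\le\gamma(T)-H$ and $\bar z_n=\zeta_K$. Thus (11) and $g_n\ge0$ give $z_n(T)\ge\zeta_K-g_*$. Letting $g_*\to0$ completes the proof. ∎

### C. Growth for a Given Tuning

**Definition 2 (Index).** A convex law has *index* $A\in(0,\infty)$ if it is $C^2$ with $F'<0<F''$, the ratio $(F')^2/F''$ is bounded on $[h^*,\infty)$, and

$$\frac{F'(h)^2}{F(h)F''(h)}\to A\quad\text{as }h\downarrow h_-.$$

**Theorem 1.** *For a fixed convex law of index $A$,*

$$P_N=(A+o(1))\,\delta\ln^2N\qquad\text{as }N\to\infty.$$

*Proof.* Write $q(p)=\Phi'(\Phi^{-1}(p))$. The index condition states that

$$\frac{d\ln q}{d\ln p}\to\frac1A\quad\text{as }p\to\infty.\tag{12}$$

*Upper bound.* Fix $A_2>A_1>A$. For a suitable $B$, Lemma 1 applies with $\kappa(p)=A_1p+B$. Suppose that some effort reaches $P=A_2\delta\ln^2N$, and use Lemma 2 with $Q=q(P)$. By (12), $\ln Q=O(\ln\ln N)$. Lemma 1(ii) remains valid with the same $s_N$ after vehicles are discarded.

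For $0<s\le s_N$, choose

$$\ell=1+\ln(s_N/s),\qquad\beta=\frac2{A_1\ell},\qquad a=s\beta.$$

Then $sa'/a=1+1/\ell$ and $\omega(\beta)=\beta/2+O(\beta^2)$. For $\mu=m+B/A_1$, inequality (6) gives

$$\frac{d\mu}{d\ell}\le A_1\delta\ell+\Big(\frac1\ell+\frac C{\ell^2}\Big)\mu,$$

with $C$ independent of $N$ and of the disturbance. Equivalently,

$$\frac d{d\ell}\Big(\frac{\mu\,\mathrm e^{C/\ell}}\ell\Big)\le A_1\delta\,\mathrm e^{C/\ell}.$$

At $\ell=1$, Lemma 1(ii) bounds $\mu$ by a constant. Integration yields

$$m\le A_1\delta\ell^2+O(\ell\ln(1+\ell)).\tag{13}$$

For large $N$ there is $s_0<s_N$ with $a(s_0)=a_0$. Since $s_0\ge A_1a_0/2$, we have $\ell(s_0)\le\ln N+O(\ln\ln N)$. Combining (7) and (13) gives $P\le(A_1+o(1))\delta\ln^2N$, a contradiction for large $N$.

*Lower bound.* Fix $0<\tau<r<\sqrt{A\delta}$, and choose $\eta\in(0,\delta/2]$ with $2r^2/A<c-2\eta$. By (12), uniformly for bounded $u$,

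$$\frac{q((x+u)^2)}{q(x^2)}=1+\frac{2u+o(1)}{Ax}\qquad(x\to\infty).\tag{14}$$

From $b$ up to a fixed large effort, take levels with $\rho_k-\rho_{k-1}\le\delta$ and let $\Lambda_k$ be the tangent at $\zeta_{k-1}$. These satisfy (8).

Beyond that effort, take $\sqrt{\rho_k}=\sqrt{\rho_{k-1}}+\tau$ and let $\Lambda_k$ be the tangent at the effort $(\sqrt{\rho_k}-r)^2$. By (14),

$$(\Phi-\Lambda_k)(\zeta_k)=\int_{(\sqrt{\rho_k}-r)^2}^{\rho_k}\Big(1-\frac{\sigma_k}{q(p)}\Big)dp\longrightarrow\frac{2r^2}A.$$

The difference at $\zeta_{k-1}$ is smaller because $\tau<r$. Thus (8) holds for all $k$ if the fixed effort is large enough. Strict convexity gives $\sigma_k<S_k<S_{k+1}$.

Since $1/S_k$ is the mean of $1/q$ over $[\rho_{k-1},\rho_k]$, (14) also gives, for large $k$,

$$1-\frac{\sigma_k}{S_k}=\frac{2r-\tau+o(1)}{A\sqrt{\rho_k}},\qquad 1-\frac{\sigma_k}{S_{k+1}}=\frac{2r+\tau+o(1)}{A\sqrt{\rho_k}}\quad(k<K).$$

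As $K\to\infty$, we may therefore take $1/\theta=O(K)$, and we have

$$H=O(K^3),\qquad\rho_K\sim(K\tau)^2,\qquad\ln\Pi\sim K\ln\frac{2r+\tau}{2r-\tau}.$$

Lemma 3 now implies

$$\liminf_{N\to\infty}\frac{P_N}{\ln^2N}\ge\tau^2\Big(\ln\frac{2r+\tau}{2r-\tau}\Big)^{-2}.$$

Let $\tau\to0$, and then $r\to\sqrt{A\delta}$. ∎

**Example 2.** The law $F(h)=\mathrm e^{-\lambda h}/\epsilon_0$ has index one for all $\epsilon_0,\lambda>0$. The reciprocal barrier $F(h)=h^{-\nu}$, with $\nu>0$, has index $\nu/(1+\nu)$. The index can thus be arbitrarily small, which suggests that the best law grows more slowly than $\ln^2N$.

### D. The Optimal Convex Tuning

Fix $\bar h>0$ and $R\ge3$. Let $F_R$ vanish for $h\ge\bar h$ and interpolate linearly between the values

$$F_R(\bar hR^{-k})=2\mathrm e\,\delta k,\qquad k=0,1,2,\dots\tag{15}$$

This is a convex law with $h_-=0$. It does not depend on $N$.

**Theorem 2.** *(i) There is an absolute constant $N_0$ such that every convex law satisfies*

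$$P_N\ge2\mathrm e\,\delta\,(\ln N-5\ln\ln N)\qquad\text{for }N\ge N_0.$$

*(ii) The law $F_R$ keeps $h_i(t)>0$ in strings of every length, and*

$$\limsup_{N\to\infty}\frac{P_N}{\ln N}\le\frac{2\mathrm e\,\delta}{1+\ln(1-1/R)}.$$

*Consequently, the infimum of $P_N$ over convex laws is $(2\mathrm e+o(1))\,\delta\ln N$.*

*Proof of (i).* Put $\eta=\delta/\ln N$, $c'=c-2\eta$ and $P=\mathrm ec(\ln N-5\ln\ln N)$. We may assume $P>b$.

Let $Q$ be the left derivative of $\Phi$ at the effort $P$. Above that effort, replace $\Phi$ by its affine continuation of slope $2Q$. The result is a convex law, and trajectories are unchanged until some effort reaches $P$.

Construct levels recursively, stopping at the first $K$ with $\rho_K>P$. Let $\Lambda_k$ be the supporting line at $\zeta_{k-1}$ whose slope $\sigma_k$ is the left derivative there. Then $0<\sigma_k\le Q$. Choose $\zeta_k>\zeta_{k-1}$ with

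$$(\Phi-\Lambda_k)(\zeta_k)=c'.$$

Above the effort $P$, this difference grows at least half as fast as $\Phi$. Hence $\zeta_k$ exists and $\rho_k\le P+2c$.

Write $\Delta_k=\rho_k-\rho_{k-1}=c'+\sigma_k(\zeta_k-\zeta_{k-1})$. Then

$$\Delta_k>c',\qquad1-\sigma_k/S_k=c'/\Delta_k.$$

Convexity gives $\sigma_{k+1}\ge S_k$, so $S_{k+1}\ge(1+\theta)S_k$ with $\theta=c'/(P+2c)$. Using $x\le\mathrm e^{x/\mathrm e}$, we find

$$\Pi\le\prod_{k=1}^K\frac{\Delta_k}{c'}\le\exp\frac{P+2c}{\mathrm ec'}=O\Big(\frac N{\ln^5N}\Big).\tag{16}$$

Moreover, $K=O(\ln N)$, $M=O(\ln^2N)$ and $1/\theta=O(\ln N)$, all with absolute constants. Thus $5H\Pi/\theta\le N$ for $N\ge N_0$. By Lemma 3 the modified string can exceed the effort $P$, so the original string can reach it. ∎

*Proof of (ii).* Positivity of the $h_i$ follows from $P_N\le b+2\delta N$. For the growth bound, let

$$\Delta=\mathrm ec,\qquad\zeta_k=-\bar hR^{-k},\qquad\rho_k=k\Delta,\qquad B=\Delta/\ln R.$$

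The slope of $\Phi$ on $[\zeta_k,\zeta_{k+1}]$ is $q_k=q_0R^k=q_0\mathrm e^{\rho_k/B}$, and $|\zeta_k|\le2\Delta/q_k$. Fix $\eta>0$ small enough that

$$\Gamma\triangleq\frac{(1-1/R)\Delta}{c+2\eta}>1.$$

Note that $\Gamma<\mathrm e<R$.

Suppose that some effort reaches a large value $P$, and use Lemma 2 with $Q=q_0\mathrm e^{P/B}$. We will find a long compressed block of vehicles and trace it backward in time. Constants below do not depend on $P$, $N$ or the disturbance.

*Step 1: a long block.* The smooth convex law $\hat F(h)=B\ln(1+\bar h/h)$ satisfies

$$|F_R-\hat F|\le2\Delta,\qquad\frac{(\hat F')^2}{\hat F''}=\frac{B\bar h}{2h+\bar h}\le B.$$

After $2\Delta t$ is added to every $y_j$, our trajectory solves (4) for $\hat F$, with $c$ replaced by $\hat c=c+4\Delta$.

Take $a=\beta s$, with $\beta$ a constant large enough that

$$\nu\triangleq\frac{\ln(1+\beta)-\hat c/B}\beta>0.$$

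Let $m$ and $\hat m$ be the mean efforts predicted with $F_R$ and $\hat F$, respectively. By (M1), $|m-\hat m|\le2\Delta(2+\beta)/\beta$.

For $A=0$ we have $\omega(\beta)=1-\ln(1+\beta)/\beta$, so (6) gives $s\hat m'\ge-B(1-\nu)$. Let $s_0=a_0/\beta$, $\ell=(3/\nu)\ln P$ and $s_1=s_0\mathrm e^\ell$. Using (7), we obtain

$$m(s_1)\ge P-B(1-\nu)\ell-C.$$

Let $k_0$ be the largest integer for which $\rho_{k_0}+\Delta$ is at most the right-hand side. With $a_1=a(s_1)=a_0\mathrm e^\ell$, we have

$$\rho_{k_0}=P-O(\ln P),\qquad a_1q_{k_0}=\tfrac12\mathrm e^{\ell+(\rho_{k_0}-P)/B}\ge P^3/C'.\tag{17}$$

Since $\nu<1$, also $b\le\rho_{k_0}\le P$ for large $P$.

From now on, use the $F_R$ trajectory on which $w$ is set to zero from time $t_1-s_1$, and move the time origin to $t_1$. By (M3), its efforts never exceed $P$. Define

$$G_k(j,s)=y_j(-s)-y_0(0)-j\zeta_k+\rho_ks.$$

We have $y_0(a_1)-y_0(0)\ge(\rho_{k_0}+\Delta)a_1$. By (M2) with $w=0$, some index $j$ therefore satisfies $G_{k_0}(j,0)\ge\Delta a_1$. All $z_i$ are negative, so $G_{k_0}(j,0)\le j|\zeta_{k_0}|$. For large $P$, (17) then gives

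$$j\ge\tfrac12a_1q_{k_0}\ge j_*\triangleq\big((P+c)/\eta\big)^2.$$

*Step 2: a propagation bound.* For $1\le k\le k_0$, we claim that

$$G_k(j,s)\le\eta s\quad\text{if }j\ge j_*\text{ and }q_{k-1}\le j/s\le q_k.\tag{18}$$

The number $\sigma=j/s$ is a subgradient of $\Phi$ at $\zeta_k$. Since $w_i\ge0$, for $i<N$ we have

$$\partial_uG_k(i,u)\le\sigma\big(G_k(i,u)-G_k(i+1,u)\big).$$

Also $|\partial_uG_k|\le P+c$ for every vehicle. Integration therefore gives

$$G_k(i,u)\ge\int_0^\infty\sigma\mathrm e^{-\sigma v}G_k(i+1,u+v)\,dv.$$

Iterate this inequality $j$ times, starting from $G_k(0,0)=0$. It follows that $\mathbb E\,G_k(j,X)\le0$, where $X$ is a sum of $j$ independent exponential variables of rate $\sigma$. The variable $X$ has mean $s$ and standard deviation $s/\sqrt j$. Hence $G_k(j,s)\le(P+c)s/\sqrt j\le\eta s$.

*Step 3: each level lengthens the block.* Suppose that $k\le k_0$, $\rho_{k-1}\ge b$, and some pair $(j,s)$ satisfies

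$$j\ge j_*,\qquad0\le s\le j/q_k,\qquad G_k(j,s)\ge0.\tag{19}$$

Put $s'=\Gamma j/q_{k-1}>s$. Then

$$G_{k-1}(j,s)=G_k(j,s)+\frac{j\Delta}{q_{k-1}}-\Delta s\ge(c+2\eta)s'.$$

By (M2), some $j'\ge j$ satisfies

$$G_{k-1}(j',s')\ge G_{k-1}(j,s)-c(s'-s)\ge2\eta s'.$$

Since $j'/s'\ge q_{k-1}/\Gamma\ge q_{k-2}$, the bound (18) forces $j'/s'>q_{k-1}$. Thus $j'>\Gamma j$, and $(j',s')$ satisfies (19) at level $k-1$.

Step 1 provides (19) at level $k_0$ with $s=0$. All indices are at most $N$, so iteration gives $N\ge\Gamma^{k_0-b/\Delta-1}$. By (17),

$$P\le\frac{\Delta\ln N}{\ln\Gamma}+O(\ln P).$$

Hence $\limsup P_N/\ln N\le\Delta/\ln\Gamma$. Letting $\eta\to0$ proves (ii). The last assertion follows from (i) and (ii) by letting $R\to\infty$. ∎

**Remark 1.** The constant $\mathrm e$ has a simple origin. By (16), the disturbance gains an effort $\Delta$ at the price of a factor of about $\Delta/(2\delta)$ in string length. The design chooses $\Delta$, and $\Delta/\ln(\Delta/(2\delta))$ is smallest at $\Delta=2\mathrm e\delta$. This is the step used in (15).

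## IV. Input-to-State Safety for Strings of Automated Trucks

We now specialize to the exponential tuning of [2], used as a speed command for each truck. Let $V$ be a smoothed saturated range policy: $C^2$, concave and nondecreasing, equal to $\bar v$ for large $h$, and affine for sufficiently negative $h$. If $V(0)\le v_0$, the nominal barrier condition holds with $\alpha(r)=V'(0)r$, so (2) is an instance of (1).

**Corollary 1.** *For such a policy and $\epsilon(h)=\epsilon_0\mathrm e^{\lambda h}$ with fixed $\epsilon_0,\lambda>0$, as $N\to\infty$,*

$$P_N\sim\delta\ln^2N,\qquad\inf_{i,t,d}h_i(t)=-\frac1\lambda\ln\big(\epsilon_0\delta\ln^2N\big)+o(1).$$

*Proof.* The law $F=\bar v-V+\mathrm e^{-\lambda h}/\epsilon_0$ is convex with $F'<0<F''$. For large $h$ it satisfies $(F')^2/F''=F$. As $h\to-\infty$, the exponential dominates $F$, $F'$ and $F''$, so the index is one. Apply Theorem 1 and invert $F(h)\sim\mathrm e^{-\lambda h}/\epsilon_0$. ∎

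The margin that must be added to $D_{\rm sf}$ is therefore $(2/\lambda)\ln\ln N+O(1)$, compared with order $\sqrt N$ in Example 1. Increasing $\lambda$ reduces the leading term of this margin and leaves that of the effort unchanged.

**Example 3.** With Newell's range policy $V(h)=\bar v-b\mathrm e^{-\lambda h}$ [14], we get $F(h)=(b+1/\epsilon_0)\mathrm e^{-\lambda h}$. Shifting $h$ and rescaling $h$ and $t$ removes both tuning parameters from (3). Hence $P_N$ is exactly independent of $\epsilon_0$ and $\lambda$. The string stays safe under all admissible disturbances if and only if $P_N\le b+1/\epsilon_0$. By Theorem 1, the longest safe string satisfies

$$\ln N_{\max}\sim\frac1{\sqrt{\epsilon_0\delta}}\qquad\text{as }\epsilon_0\to0.$$

**Remark 2.** These results concern velocity-controlled vehicles whose commands are not clipped from below. They do not cover the acceleration-controlled model with velocity-dependent spacing in [2]. Convexity matters in Theorem 2(i), since a bounded law trivially has bounded effort. The growth laws are asymptotic and do not rank controllers for short platoons.

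## V. Conclusion

We determined how tunable safety corrections accumulate in strings of first-order vehicles with identical convex feedback. Exponential tuning gives a worst-case effort asymptotic to $\delta\ln^2N$ and a doubly logarithmic safety violation. No convex law improves on $2\mathrm e\,\delta\ln N$ to leading order, and piecewise linear barriers approach this limit while preserving the original safe set. The corresponding laws for acceleration-controlled vehicles and for delayed actuation remain open.
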